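# ORTHOGONAL SERIES AND KERNEL IDENTIFICATION OF NON-LINEAR SYSTEMS UNDER INPUT-DEPENDENT ERGODIC NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linearities of memoryless and Hammerstein systems are recovered when the noise may depend on the whole input trajectory. Input and noise are jointly stationary and ergodic, and the noise has zero regression on the one input sample used by the algorithm. The input has a bounded conditional density given its own past, and is white in the Hammerstein case. For outputs of finite variance and a power-law bound on the number of terms, the orthogonal series estimate converges almost surely at almost every input value, provided that the expansions of all square integrable functions converge almost everywhere. On a bounded interval this proviso cannot be dropped, even for the zero non-linearity. For the trigonometric series, any moment of order greater than one suffices. Companion results are given for the kernel estimate with an even unimodal kernel.

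**Key Words.** System identification, orthogonal series estimate, kernel estimate, ergodic noise, Carleson–Hunt theorem, Hammerstein system.

## 1. INTRODUCTION

We show that the two classical non-parametric identification algorithms need neither a model of the noise nor its independence of the input. Our starting point is the paper of Greblicki and Hasiewicz [6]. They proved pointwise convergence in probability for a white input and an independent noise of finite variance, either white or produced by a stable linear filter. Here the input and the noise are only jointly stationary and ergodic, and the noise has zero regression on a single input sample.

The main result, Theorem 2, concerns the orthogonal series estimate. For an input with a bounded conditional density, it gives almost sure convergence at almost every input value for the trigonometric, Legendre and Hermite series. In the trigonometric case it allows $n^\alpha$ terms for any $\alpha<1$, in place of $o(n^{1/2})$, and any output moment of order greater than one. Theorem 3 shows that, on a bounded interval, the property required of the orthogonal system is also necessary. Theorem 1 treats the kernel estimate.

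The regression approach to Hammerstein systems comes from [8] and, for series, from [5]. Its later developments, including strong convergence, assume a noise independent of the input [9], [14]. Series estimates for independent observations are studied in [7].

For general ergodic data no regression estimate is always consistent [20]. Specially constructed estimates converge if a bound on the Lipschitz constant [24] or on the variation [17] of the regression is known. Martingale methods for the ordinary kernel estimate, as in [15], impose conditions given the joint past of input and output. Our condition resembles the one used for density estimation in [11] and involves the input alone. Hanneke [12] admits arbitrarily dependent responses, but studies the average loss of a specially designed on-line learner. We know of no earlier pointwise convergence theorem for the ordinary series estimate under the present assumptions on the noise.

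## 2. BACKGROUND

Consider first the memoryless system $Y_n=m(U_n)+Z_n$. We assume that $\{(U_n,Y_n);\,n=\dots,-1,0,1,\dots\}$ is stationary and ergodic, that $E|Y_0|<\infty$, and that

$$E\{Y_0\mid U_0=u\}=m(u).\tag{2.1}$$

Thus $E\{Z_0\mid U_0\}=0$. The noise may depend on past and future inputs, and past outputs may even reveal the present input exactly. The input satisfies the following condition.

**(A)** The conditional distribution of $U_0$ given $U_{-1},U_{-2},\dots$ has a density bounded by a constant $F$.

Then $U_0$ has a density $f\le F$. We put $g=mf$. A ratio with zero denominator is taken to be zero.

### 2.1. Kernel Estimate

Let

$$\hat m(u)=\sum_{i=1}^nY_iK\Big(\frac{u-U_i}{h(n)}\Big)\Big/\sum_{i=1}^nK\Big(\frac{u-U_i}{h(n)}\Big),\tag{2.2}$$

where $K\ge0$ is bounded, even and non-increasing on $[0,\infty)$, and $0<\int K<\infty$.

**Theorem 1**
Let (A) hold and let $h(n)\to0$. The following hold at almost every $u$ with $f(u)>0$.

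(a) If $nh(n)\to\infty$, then $\hat m(u)\to m(u)$ in probability. Here the conditional density in (A) need not be bounded.

(b) If $E|Y_0|^p<\infty$ for some $p>1$, and $h(n)\ge n^{-\alpha}$ for some $\alpha<1$ and all large $n$, then $\hat m(u)\to m(u)$ almost surely.

### 2.2. Orthogonal Series Estimate

Let $\{\varphi_k;\,k\ge0\}$ be a complete orthonormal system on an interval $D$. Each $\varphi_k$ is real, bounded, and zero outside $D$. Write

$$R_N(u,x)=\sum_{k=0}^N\varphi_k(u)\varphi_k(x),\qquad S_N\psi(u)=\int_DR_N(u,x)\psi(x)\,dx,$$

$$\Gamma(N)=\max\Big\{N+1,\ \sup_uR_N(u,u)\Big\}.$$

The estimate is $\hat m=\hat g/\hat f$, where

$$\hat g(u)=\frac1n\sum_{i=1}^nY_iR_{N(n)}(u,U_i),\qquad \hat f(u)=\frac1n\sum_{i=1}^nR_{N(n)}(u,U_i).\tag{2.3}$$

We require that, for some $\alpha<1$,

$$N(n)\to\infty,\qquad \Gamma(N(n))\le n^\alpha\ \text{ for all large }n.\tag{2.4}$$

Recall that $\{\varphi_k\}$ is a *convergence system* if $S_N\psi\to\psi$ almost everywhere for every $\psi\in L^2(D)$.

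**Theorem 2**
Let (A) and (2.4) hold.

(a) If $EY_0^2<\infty$, then $\hat g\to g$ and $\hat f\to f$ in $L^2(D)$ almost surely.

(b) If $EY_0^2<\infty$ and $\{\varphi_k\}$ is a convergence system, then

$$\hat m(u)\to m(u)\quad\text{as }n\to\infty\quad\text{almost surely}$$

at almost every $u\in D$ with $f(u)>0$.

(c) For the trigonometric system, the conclusion of (b) holds whenever $E|Y_0|^p<\infty$ for some $p>1$.

The exceptional null sets do not depend on the sequence $N(n)$. Hence $N(n)$ may be chosen from the data, provided that (2.4) holds almost surely.

In [6], only the expansions of $f$ and $g$ have to converge. This is no longer enough when the noise depends on the input.

**Theorem 3**
Let $D$ be bounded, let the input be white and uniform on $D$, and let $S_Nf\to f$ almost everywhere. Let $N(n)\to\infty$ take all large integer values, with $\Gamma^2(N(n))/n\to0$. Suppose that $\{\varphi_k\}$ is not a convergence system. Then there is a noise of finite variance, jointly stationary and ergodic with the input, such that (2.1) holds with $m\equiv0$, but $\hat m(u)$ does not converge to $0$ in probability for $u$ in a set of positive measure.

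Thus, in the setting of Theorem 3, the estimate withstands every noise of finite variance in our class if and only if $\{\varphi_k\}$ is a convergence system.

## 3. THE SYSTEM

The Hammerstein system is described by

$$Y_n=\sum_{l=0}^\infty\lambda_l\,m(U_{n-l})+Z_n,\qquad\sum_{l=0}^\infty|\lambda_l|<\infty.\tag{3.1}$$

Only $U_n$ and $Y_n$ are measured. The input is now white, that is, independent and identically distributed, with a bounded density $f$. Fix a lag $d$ with $\lambda_d\ne0$. We assume that $\{(U_n,Z_n)\}$ is stationary and ergodic, that $E\{Z_d\mid U_0\}=0$, and that

$$E|m(U_0)|^p+E|Z_0|^p<\infty,\tag{3.2}$$

with $p\ge1$ specified below. No parity of $m$ or $f$ is assumed.

## 4. IDENTIFICATION ALGORITHMS

As in [6] and [8], whiteness of the input gives

$$E\{Y_d\mid U_0=u\}=\lambda_dm(u)+c_0,\qquad c_0=E\{m(U_0)\}\sum_{l\ne d}\lambda_l.\tag{4.1}$$

The constant $c_0$ vanishes for odd $m$ and even $f$, the case treated in [6].

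### 4.1. Kernel Estimate

Let $\bar m$ be the estimate (2.2) with $Y_{i+d}$ in place of $Y_i$.

**Theorem 4**
Consider the system of Section 3, and let $h(n)\to0$ and $nh(n)\to\infty$. If (3.2) holds with $p=1$, then $\bar m(u)\to\lambda_dm(u)+c_0$ in probability at almost every $u$ with $f(u)>0$. The convergence is almost sure if $p>1$ and $h(n)\ge n^{-\alpha}$ for some $\alpha<1$ and all large $n$.

### 4.2. Orthogonal Series Estimate

Now let $\bar m$ be the ratio of the sums in (2.3), with $Y_{i+d}$ in place of $Y_i$.

**Theorem 5**
Consider the system of Section 3, and let (2.4) hold. Let either $\{\varphi_k\}$ be a convergence system and $p=2$ in (3.2), or $\{\varphi_k\}$ be the trigonometric system and $p>1$. Then

$$\bar m(u)\to\lambda_dm(u)+c_0\quad\text{as }n\to\infty\quad\text{almost surely}$$

at almost every $u\in D$ with $f(u)>0$.

## 5. EXAMPLES

Condition (A) holds for every white input with a bounded density. In Section 2 it also admits every stationary Gaussian input with a positive one-step prediction error, provided that the data are ergodic.

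The noises of [6] satisfy the assumptions of Section 3. So does

$$Z_n=\xi_n\,s(\dots,U_{n-1},U_n,U_{n+1},\dots),$$

subject to (3.2), where $s$ is any measurable function and $\{\xi_n\}$ is any zero mean stationary ergodic process independent of the input. More generally, one may take any $p$-integrable time-invariant functional of both processes and subtract its regression on $U_{n-d}$.

The rectangular kernel, $\exp(-|u|)$ and $1/(1+u^2)$ are all admissible. The trigonometric [3], Legendre [21] and Hermite [18] systems are convergence systems. For them, $\Gamma(N)$ is of order $N$, $N^2$ and $N$, respectively. This gives the following.

**Corollary**
For the system of Section 3 and $N(n)=\lfloor n^a\rfloor$, the conclusion of Theorem 5 holds in these cases.

| Series | Moment in (3.2) | Range of $a$ | Range in [6] ($p=2$, in probability) |
|---|---|---|---|
| trigonometric | any $p>1$ | $0<a<1$ | $0<a<1/2$ |
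| Legendre | $p=2$ | $0<a<1/2$ | $0<a<1/4$ |
| Hermite | $p=2$ | $0<a<1$ | $0<a<3/4$ |

## 6. FINAL REMARKS

Theorem 2 rests on Lemma 4 below. It produces one stationary sequence of random functions in $L^p(D)$ whose expansion coefficients, summed over long blocks of time, equal the empirical ones exactly. The difficulty is that the noise may adapt itself to the input at infinitely many scales at once. It is overcome by noting that the coefficients at all large scales together carry very little information per sample.

Replacing a sparse object by a dense one with the same averages is in the spirit of [10]. Bounding the information about one sample by the chain rule is familiar from learning theory [1]. Lemma 2 is a standard sampling bound, cf. [4].

The theorems give convergence at almost every point, whereas [6] names the points of convergence. Some such loss is unavoidable. Take a white input uniform on $[-1,1]$, the rectangular kernel, $m\equiv0$, and $h(n)$ as in Theorem 1(a). Choose $n_j$ with $h(n_{j+1})\le h(n_j)/8$. Let $\sigma^j$ be stationary symmetric $\pm1$ Markov chains, independent of each other and of the input, with positive switching probabilities $o(1/n_j)$. Put $Z_i=\sigma_i^j$ if $h(n_{j+1})<|U_i|\le h(n_j)$, and $Z_i=0$ otherwise. Along $n_j$, at least a fraction $7/8-o(1)$ of the outputs in the window around $0$ share one sign, with probability tending to one. So $\hat m(0)$ does not converge to $0$, although $m$ and $f$ are constant near $0$.

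We do not treat series estimates for unbounded input densities, and we claim no convergence rates.

## 7. APPENDIX

### 7.1. Auxiliary Results

Let $T$ be the time shift on the underlying probability space. Adjoin a uniformly distributed 2-adic integer $\tau$, independent of the data, and let $T$ add $1$ to it. The enlarged system need not be ergodic, and ergodicity will be used only for functions of the data. Let $Q$ be the product of $P$ and Lebesgue measure.

For a power of two $\ell$, a *block* of length $\ell$ is a set $\{i,\dots,i+\ell-1\}$ with $\tau+i\equiv0\pmod\ell$. Let $B_\ell$ be the one containing $0$. Call $X$ *$\ell$-constant* if $X(T^i\omega)=X(\omega)$ for all $i\in B_\ell$. Put

$$A_\ell X=\ell^{-1}\sum_{i\in B_\ell}X\circ T^i.$$

By stationarity, $EA_\ell X=\ell^{-1}\sum_iE\{X\,1(-i\in B_\ell)\}=EX$. Hence $A_\ell$ is the conditional expectation given the $\ell$-constant events. These $\sigma$-fields decrease as $\ell$ grows.

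If $\Delta_l\downarrow0$ almost surely and $E\Delta_1<\infty$, then Birkhoff's theorem and conditional dominated convergence give, as in [16],

$$\lim_{l\to\infty}\ \limsup_{n\to\infty}\ \frac1n\sum_{|i|\le2n}\Delta_l\circ T^i=0\quad\text{almost surely}.\tag{A.1}$$

**Lemma 1**
Let $\zeta_k$, $k\ge1$, be $\ell_k$-constant random variables with at most $r_k$ values, and let $H=\sum_k\ell_k^{-1}\log r_k<\infty$. Let $\mathcal Z$ be generated by $\tau$ and all $\zeta_k\circ T^i$. Then, for $G\in\mathcal Z\otimes\mathrm{Borel}$,

$$P\{(\omega,U_0(\omega))\in G\}\le2F\,Q(G)+6H.$$

Moreover, the left side is zero whenever $Q(G)=0$, even if the density in (A) is unbounded.

*Proof.* Let $\mathcal P_i=\sigma(U_l;\,l<i)$. Fix $M$ and put $\xi_i=(\tau\bmod2^M,\zeta_1,\dots,\zeta_M)\circ T^i$. Counting its possible values shows that the string $\Xi=(\xi_{1-M},\dots,\xi_{s+M})$ has entropy at most $sH+O(1)$ as $s\to\infty$. Stationarity and the chain rule for mutual information give

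$$s\,I(U_0;\xi_{-M},\dots,\xi_M\mid\mathcal P_0)\le\sum_{i=1}^sI(U_i;\Xi\mid\mathcal P_i)\le sH+O(1).$$

Divide by $s$, and let $s\to\infty$ and then $M\to\infty$. Relative entropy is continuous along increasing $\sigma$-fields, so $I(U_0;\mathcal Z\mid\mathcal P_0)\le H$.

Let $\nu$ be $Q$ multiplied by the conditional density in (A). The last bound says that the law of $(\omega,U_0(\omega))$ on $(\mathcal Z\vee\mathcal P_0)\otimes\mathrm{Borel}$ has a density $w$ with respect to $\nu$, and that

$$\int(w\log w-w+1)\,d\nu\le H.$$

This proves the second assertion. The integrand is non-negative, and is at least $w/6$ when $w>2$. Hence $\int_Gw\,d\nu\le2\nu(G)+6H$, which proves the first. □

In the next three lemmas, $q=p/(p-1)$, and we are in one of two cases:

- **(I)** $p=2$, and the system is arbitrary.
- **(II)** $1<p\le2$, and the system is the real trigonometric one on $[-\pi,\pi]$, or the Haar system on a bounded half-open interval of length at least one.

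Given $\alpha\in(0,1)$, choose $\theta>1$ and $\beta<1$ with $\alpha\theta^2<\beta$. Put

$$L_j=2^{\lfloor\theta^{j+j_0}\rfloor},\qquad j\ge1.$$

Let $N_j$ be the largest $N$ with $\Gamma(N)\le L_j^\beta$. In case (II) we also require that $N$ be even (trigonometric) or that $N+1$ be a power of two (Haar). Take $j_0$ so large that $N_1$ exists, $L_{j+1}\ge2L_j$, and, in case (II), $N_{j+1}\ge2N_j>0$.

Let $V_j$ be the span of $\varphi_0,\dots,\varphi_{N_j}$. Put $\Pi_j=S_{N_j}-S_{N_{j-1}}$, where $S_{N_0}$ and $R_{N_0}$ are read as zero. For $s\in\{p,q\}$, the $S_{N_j}$ are uniformly bounded on $L^s(D)$, and

$$C^{-1}\|\psi\|_s\le\Big\|\Big(\sum_j|\Pi_j\psi|^2\Big)^{1/2}\Big\|_s\le C\|\psi\|_s.\tag{A.2}$$

In case (I) this is Parseval's identity. In case (II) these are the theorems of M. Riesz and Littlewood–Paley [25], or the martingale square function inequality [2]. Positive constants $C$ and $c$ may change from line to line.

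**Lemma 2**
There is a constant $C_1$ such that any fixed set $B$ of $L_j$ consecutive integers satisfies

$$\sum_{i\in B}|\psi(U_i)|^q\le C_1L_j\|\psi\|_q^q\quad\text{for all }\psi\in V_j,\tag{A.3}$$

except with probability at most $L_j\exp(-cL_j^{1-\beta})$.

*Proof.* We use the matrix Freedman inequality [23]. Suppose that symmetric $r\times r$ martingale differences have eigenvalues at most $b$, and that the sum of their conditional second moments has norm at most $v$. Then the largest eigenvalue of their sum exceeds $t$ with probability at most $r\exp\{-t^2/(2v+2bt/3)\}$.

In case (I), let $X_i=[\varphi_k(U_i)\varphi_l(U_i)]_{k,l\le N_j}$. In the order of symmetric matrices,

$$0\le X_i\le L_j^\beta I,\qquad E\{X_i\mid\mathcal P_i\}\le FI,\qquad E\{X_i^2\mid\mathcal P_i\}\le FL_j^\beta I.$$

Apply the inequality to $X_i-E\{X_i\mid\mathcal P_i\}$ with $t=FL_j$. This gives (A.3) with $C_1=2F$.

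In case (II), divide $D$ into $N_j+1$ equal cells and apply the same argument to their normalized indicators. With the stated probability, every cell $J$ receives at most $2FL_j|J|$ inputs. It remains to check that

$$\sum_J|J|\sup_J|\psi|^q\le C\|\psi\|_q^q.$$

For the Haar system, $\psi$ is constant on each cell. For the trigonometric system, use $\sup_J|\psi|\le|J|^{-1}\int_J|\psi|+\int_J|\psi'|$, Hölder's inequality, and Bernstein's inequality $\|\psi'\|_q\le N_j\|\psi\|_q$. □

Call $B$ *regular* if (A.3) holds. Duality and the boundedness of $S_{N_j}$ give, for a regular $B$ and all real $y_i$,

$$\Big\|\sum_{i\in B}y_iR_{N_j}(\cdot,U_i)\Big\|_p^p\le CL_j^{p-1}\sum_{i\in B}|y_i|^p.\tag{A.4}$$

The next lemma passes from one scale to all scales. The functions in it may depend on the data in any way.

**Lemma 3**
Let $\psi_j$, $1\le j\le J$, be $L_j$-constant random elements of $V_j$, and let $\psi=\sum_j\psi_j$. Suppose that $\|\psi_j\|_2\le C_2$ always, and that

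$$E\|\psi\|_q^q+\sum_jE\|\psi_j\|_q^q\le C_2.$$

Then $E|\psi(U_0)|^q\le C$, where $C$ depends neither on $J$ nor on the choice of the $\psi_j$.

*Proof.* By the Cauchy–Schwarz inequality, $\sup_u|\psi_j(u)|\le C_2L_j$. Since $A_{L_j}$ preserves expectations and $\tau$ is independent of the input, Lemma 2 gives

$$E|\psi_j(U_0)|^q=E\frac1{L_j}\sum_{i\in B_{L_j}}|\psi_j(U_i)|^q\le C_1E\|\psi_j\|_q^q+CL_j^{q+1}e^{-cL_j^{1-\beta}}.$$

Therefore

$$\sum_jE|\psi_j(U_0)|^q\le C.\tag{A.5}$$

Put $\kappa=2(q+1)/(1-\beta)$. For $t\ge t_0$, with $t_0$ a large constant, divide the indices into three groups.

The terms with $L_j\le t^{1/2}$ have a sum bounded everywhere by $2C_2t^{1/2}\le t-1$.

The number of indices with $t^{1/2}<L_j\le t^\kappa$ is at most a constant $M$ independent of $t$, because $\log L_j$ grows geometrically.

For $L_j>t^\kappa$, round the coefficients of $\psi_j$ to multiples of $L_j^{-2}$. This changes $\psi_j$ by at most $\Gamma(N_j)L_j^{-2}\le L_j^{-1}$ everywhere. The rounded function is $L_j$-constant and has at most $(CL_j^2)^{N_j+1}$ possible values. So Lemma 1 applies to these functions, with

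$$H\le C\sum_{L_j>t^\kappa}L_j^{\beta-1}\log L_j\le Ct^{-q-1}.$$

Let $\chi$ be their sum. Everywhere, $|\psi-\chi|\le t+M\max_j|\psi_j|$. Consequently,

$$\begin{aligned}
P\{|\psi(U_0)|>5t\}&\le P\{|\chi(U_0)|>3t\}+\sum_jP\{|\psi_j(U_0)|>t/M\},\\
P\{|\chi(U_0)|>3t\}&\le2F\,Q\{|\chi|>3t\}+Ct^{-q-1},\\
Q\{|\chi|>3t\}&\le Q\{|\psi|>t\}+\sum_jQ\{|\psi_j|>t/M\}.
\end{aligned}$$

Combining the three inequalities eliminates $\chi$. Multiply the result by $t^{q-1}$ and integrate over $t\ge t_0$. The hypotheses and (A.5) bound every term on the right. □

**Lemma 4**
If $E|Y_0|^p<\infty$, there is a random function $\gamma\in L^p(D)$ with $E\|\gamma\|_p<\infty$ such that, almost surely, for every $j$ and every block $B$ of length $L_j$,

$$\sum_{i\in B}Y_iR_{N_j}(\cdot,U_i)=S_{N_j}\sum_{i\in B}\gamma\circ T^i.\tag{A.6}$$

*Proof.* Put

$$c_j=A_{L_j}\big[Y_0(R_{N_j}-R_{N_{j-1}})(\cdot,U_0)\big],\qquad\gamma_J=\sum_{j\le J}c_j.$$

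Let $\eta=\operatorname{sign}(\gamma_J)|\gamma_J|^{p-1}/\|\gamma_J\|_p^{p-1}$. Then $\|\eta\|_q\le1$ and $\int\gamma_J\eta=\|\gamma_J\|_p$. Define $\psi_j=A_{L_j}\Pi_j\eta$ and $\psi=\sum_{j\le J}\psi_j$. Since $A_{L_j}$ and $\Pi_j$ are self-adjoint,

$$E\|\gamma_J\|_p=E\{Y_0\,\psi(U_0)\}.\tag{A.7}$$

We check the hypotheses of Lemma 3. Either $q=2$ or $D$ is bounded, so $\|\eta\|_2\le C$ and hence $\|\psi_j\|_2\le C$. Stein's inequality [22] states that conditional expectations $E_j$ with respect to nested $\sigma$-fields satisfy

$$E\Big(\sum_j|E_jX_j|^2\Big)^{q/2}\le C_q\,E\Big(\sum_j|X_j|^2\Big)^{q/2},\qquad1<q<\infty.$$

Apply it at each $u$. Since $\Pi_j\psi=\psi_j$ and $q\ge2$, two uses of (A.2) give

$$E\|\psi\|_q^q+\sum_jE\|\psi_j\|_q^q\le CE\int_D\Big(\sum_j\psi_j^2\Big)^{q/2}\le CE\|\eta\|_q^q\le C.$$

Lemma 3, Hölder's inequality and (A.7) now show that $\sup_JE\|\gamma_J\|_p<\infty$. By (A.2) and monotone convergence, $E\|(\sum_jc_j^2)^{1/2}\|_p<\infty$. Applying (A.2) to the tails, we see that $\gamma=\sum_jc_j$ converges in $L^p(D)$ almost surely, and that $E\|\gamma\|_p<\infty$.

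Finally, for $l\le j$, the block $B$ is a union of blocks of length $L_l$. Hence

$$\sum_{i\in B}c_l\circ T^i=\sum_{i\in B}Y_i(R_{N_l}-R_{N_{l-1}})(\cdot,U_i).$$

Summing over $l\le j$ gives (A.6). □

For large $n$, let $j(n)$ be the largest $j$ with $L_j\le n^{1/\theta}$. Since $L_{j+1}\le(2L_j)^\theta$,

$$\tfrac12n^{1/\theta^2}\le L_{j(n)}\le n^{1/\theta},\qquad\text{and so}\qquad n^\alpha=o\big(L_{j(n)}^\beta\big).\tag{A.8}$$

Let $I_n^-$ be the union of the blocks of length $L_{j(n)}$ contained in $[1,n]$, and $I_n^+$ the union of those meeting $[1,n]$. Their endpoints differ from $1$ and $n$ by $o(n)$. By (A.6) and the ergodic theorem for $Y_i\varphi_k(U_i)$, for each fixed $l$, almost surely,

$$\frac1n\sum_{i\in I_n^\pm}S_{N_l}\gamma\circ T^i\to S_{N_l}g.\tag{A.9}$$

The convergence is that of finitely many coefficients, so it holds both pointwise and in norm.

### 7.2. Proof of Theorem 1

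It suffices to show that, for $Y_0\ge0$ and almost every $u$,

$$\frac1{nh}\sum_{i=1}^nY_iK\Big(\frac{u-U_i}h\Big)\to g(u)\int K,\qquad h=h(n),\tag{A.10}$$

in mean for (a), and almost surely for (b). One then applies this to the positive and negative parts of $Y_0$, and to $Y_0\equiv1$.

For an interval $J$ centred at $u$, put $W_n(J)=n^{-1}\sum_{i=1}^nY_i1_J(U_i)$. We first prove that, for almost every $u$,

$$W_n(J)/|J|\to g(u)\quad\text{as }|J|\to0\text{ and }|J|/e_n\to\infty.\tag{A.11}$$

In (a), $e_n=1/n$ and the convergence is in mean. In (b), we increase $\alpha$ slightly and put $e_n=n^{-\alpha}$, and the convergence is almost sure. In both cases $e_n=o(h(n))$. It is enough to consider $u$ interior to $D=[-r,r)$, for each positive integer $r$.

*Case (a).* For a dyadic interval $I\subset D$ with $|I|\le1$, put

$$X(\ell,I)=|I|^{-1}\Big(A_\ell[Y_01_I(U_0)]-\int_Ig\Big).$$

Fix $\varepsilon>0$. Call $I$ *$k$-bad* if $E|X(\ell,I)|>\varepsilon$ for some $\ell$ with $\ell|I|\ge2^k$. The union $G_k$ of the $k$-bad intervals decreases with $k$. We claim that $|G_k|\to0$.

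Suppose that $|G_k|>b>0$ for all $k$. For each $k$, select finitely many disjoint $k$-bad intervals of total length greater than $b$, each with its $\ell$. Apply Lemma 1 to the signs, in $\{-1,1\}$, of all the selected $X(\ell,I)$. Here $H\le\sum_k2^{-k}|D|<\infty$. So the measure $G\mapsto E\{Y_01_G(\omega,U_0)\}$ on $\mathcal Z\otimes\mathrm{Borel}$ has a density $\rho\ge0$ with respect to $Q$. As $\mathcal Z$ is shift invariant,

$$E\{Y_i1_I(U_i)\mid\mathcal Z\}=\int_I\rho(T^i\omega,v)\,dv.$$

In particular, $E\rho(\cdot,v)=g(v)$ almost everywhere.

The forward and backward time averages of $\rho$ converge $Q$-almost everywhere and in mean on $\Omega\times D$. By the last identity and ergodicity of the data, their limit has integral $\int_Ig$ over every dyadic $I$. So the limit is $g$, and $A_\ell\rho\to g$ almost everywhere. By Scheffé's lemma,

$$\delta_\ell(v):=E|A_\ell\rho(\cdot,v)-g(v)|\to0$$

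for almost every $v$. Also $\delta_\ell\le2g$.

The sign of a selected $X=X(\ell,I)$ is $\mathcal Z$-measurable. Hence

$$\varepsilon<E|X|=E\big|E\{X\mid\mathcal Z\}\big|\le|I|^{-1}\int_I\delta_\ell.$$

Summing over the intervals selected for $k$ gives $\varepsilon b\le\int_D\sup_{\ell\ge2^k}\delta_\ell$. The right side tends to zero, and this contradiction proves the claim.

Fix an integer $M\ge2$. The points lying within distance $M|I|$ of some $k$-bad $I$ form a set which decreases with $k$. Passing to maximal $k$-bad intervals shows that its measure is at most $(2M+1)|G_k|$. So almost every $u$ is a Lebesgue point of $g$ which, for every rational $\varepsilon$ and every $M$, lies outside this set for large $k$.

Fix such a $u$. Given $n$ and $J$, choose dyadic sizes $\ell\in(n/2M,n/M]$ and $|I|\in(|J|/2M,|J|/M]$. Approximate $\{1,\dots,n\}\times J$ from inside and from outside by disjoint products of $\ell$ consecutive integers and dyadic intervals of length $|I|$. The two unions have areas $(1+O(1/M))n|J|$. When $n|J|$ is large, none of the intervals used is $k$-bad, while $\ell|I|\ge2^k$. By stationarity and the independence of $\tau$, the sum of the outputs over each product then has mean absolute deviation at most $\varepsilon\ell|I|$. Since $Y_i\ge0$,

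$$\limsup E\big|W_n(J)/|J|-g(u)\big|\le C\varepsilon+Cg(u)/M.$$

This proves (A.11) in case (a).

*Case (b).* We may take $p\le2$. Apply Lemma 4 to the Haar system on $D$. By (A.8), the cells of $V_{j(n)}$ have length $o(|J|)$. So there are intervals $J^-\subset J\subset J^+$, made of cells and containing $u$, with $|J^\pm|/|J|\to1$. By (A.6) and positivity, $W_n(J)$ lies between the two numbers

$$\frac1n\sum_{i\in I_n^\pm}\int_{J^\pm}\gamma(T^i\omega,v)\,dv.$$

Let $\Delta_l(\omega,u)$ be the oscillation of the means of $\gamma$ over the intervals in $D$ that contain $u$ and are no longer than a cell of $V_l$. Lebesgue's differentiation theorem gives $\Delta_l\downarrow0$ almost everywhere. The Hardy–Littlewood inequality in $L^p$ gives $E\Delta_1(\cdot,u)<\infty$ for almost every $u$. For small $J$, the mean of $\gamma$ over $J^\pm$ differs from $S_{N_l}\gamma(u)$ by at most $\Delta_l$. Now (A.11) follows from (A.1), (A.9) and $S_{N_l}g(u)\to g(u)$.

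*Passage to the kernel.* By (A.11) and monotonicity of $W_n$, for each $\varepsilon>0$ there are $\delta>0$ and $C$ such that, for large $n$ and all $|J|\le2\delta$,

$$\big|W_n(J)-g(u)|J|\big|\le\varepsilon|J|+Ce_n.$$

In (a) the left side is taken in mean. In (b) the constants are random.

Write $K((u-x)/h)=\int_0^{K(0)}1_{J_t}(x)\,dt$, where $J_t=\{x:K((u-x)/h)>t\}$. For $t\ge K(\delta/h)$ we have $|J_t|\le2\delta$. These levels contribute at most $\varepsilon\int K+CK(0)e_n/h$ to the error in (A.10). The remaining levels contribute at most

$$\frac{K(\delta/h)}h\cdot\frac1n\sum_{i=1}^nY_i+g(u)\int\min\{K(v),K(\delta/h)\}\,dv.$$

This tends to zero, since monotonicity and integrability imply $vK(v)\to0$. Thus (A.10) holds. □

### 7.3. Proof of Theorem 2

Use case (I) for (a) and (b), and case (II), with $p\le2$, for (c). It suffices to treat $\hat g$, since $\hat f$ corresponds to $Y_0\equiv1$. Write $N=N(n)$. By (A.8), $N\le N_{j(n)}$ for large $n$. So (A.6) gives

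$$\hat g=\frac1n\sum_{i\in I_n^-}S_N\gamma\circ T^i+S_Nr_n,\qquad r_n=\frac1n\sum_{i\in[1,n]\setminus I_n^-}Y_iR_{N_{j(n)}}(\cdot,U_i).\tag{A.12}$$

If $j(n)=j$, then $n\le(2L_j)^{\theta^2}$. By Lemma 2 and the Borel–Cantelli lemma, almost surely, for all large $n$, every block of length $L_{j(n)}$ meeting $[1,2n]$ is regular.

*Part (a).* Applying (A.4) to the two end blocks gives

$$\|r_n\|_2^2\le CL_{j(n)}n^{-2}\sum_{i=1}^nY_i^2\to0\quad\text{almost surely}.$$

For $N\ge N_l$ we have $\|S_N\gamma-S_{N_l}\gamma\|_2\le\Delta_l:=\|\gamma-S_{N_l}\gamma\|_2$. The assertion follows from (A.1), (A.9) and $\|S_{N_l}g-g\|_2\to0$.

*Parts (b) and (c).* Put $S^*\psi=\sup_N|S_N\psi|$. Up to a null set, $D$ is a countable union of sets $D'$ of finite measure on which

$$\big|\{u\in D':S^*\psi(u)>t\}\big|\le C_{D'}\,t^{-p}\|\psi\|_p^p\quad\text{for all }\psi\in L^p(D),\ t>0.\tag{A.13}$$

In (c), this and the convergence $S_N\psi\to\psi$ almost everywhere are the Carleson–Hunt theorem [3], [13]. In (b), $S^*$ is continuous in measure by Banach's principle. Nikishin's theorem [19] states that a sublinear operator from $L^2$ to the measurable functions on a finite measure space, if continuous in measure, has weak type $(2,2)$ outside a set of arbitrarily small measure. Applied on bounded subintervals of $D$, it gives (A.13).

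Consider the first term of (A.12), and put

$$\Delta_l(\omega,u)=\sup_{N',N''\ge N_l}|S_{N'}\gamma(\omega,u)-S_{N''}\gamma(\omega,u)|.$$

Since $\gamma\in L^p(D)$, we have $\Delta_l\downarrow0$ almost everywhere. Since $p>1$, (A.13) yields $E\int_{D'}\Delta_1\le CE\|\gamma\|_p<\infty$. Hence (A.1) applies for almost every $u$. Also $g\in L^p(D)$, because $\int|g|^p\le F^{p-1}E|Y_0|^p$. So $S_{N_l}g(u)\to g(u)$ almost everywhere. By (A.9), the first term of (A.12) tends to $g(u)$ for almost every $(\omega,u)$.

It remains to show that $S^*r_n\to0$. Let $2^s\le n<2^{s+1}$, with $s$ large. Then $j=j(n)$ takes at most two values, which we treat separately. Let $\mathcal B$ be the family of all blocks in $[1,2^{s+1}]$ shorter than $L_j$. Each of them lies in a regular block of length $L_j$, and each integer belongs to at most $s$ of them. The set $[1,n]\setminus I_n^-$ is a disjoint union of at most $2s$ members of $\mathcal B$.

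Put $\Sigma_B=\sum_{i\in B}Y_iR_{N_j}(\cdot,U_i)$. By (A.4) and the ergodic theorem, almost surely,

$$\sum_{B\in\mathcal B}\|\Sigma_B\|_p^p\le CsL_j^{p-1}\sum_{i=1}^{2^{s+1}}|Y_i|^p=O\big(s\,2^{s+s(p-1)/\theta}\big).$$

By (A.13), the set of $u\in D'$ at which $S^*\Sigma_B(u)>2^s/s^2$ for some $B\in\mathcal B$ has measure

$$O\big(s^{2p+1}\,2^{-s(p-1)(1-1/\theta)}\big).$$

This is summable in $s$. Outside that set, $S^*r_n(u)\le2/s$. By the Borel–Cantelli lemma, almost surely $S^*r_n\to0$ almost everywhere. Fubini's theorem completes the proof. □

### 7.4. Proof of Theorem 3

Take $\psi\in L^2(D)$ whose expansion diverges on a set of positive measure. There are $b>0$ and a set $G$ of positive measure on which $\sup_{N>M}|S_N\psi-S_M\psi|>b$ for every $M$. Choose $M_0<M_1<\cdots$ so that $\psi_j=S_{M_j}\psi-S_{M_{j-1}}\psi$ satisfies

$$\max_{M_{j-1}<N\le M_j}|S_N\psi_j(u)|>b$$

on $G$, outside a set of measure $2^{-j}$.

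Let $\sigma^j$ be stationary symmetric $\pm1$ Markov chains, independent of each other and of the input. Give $\sigma^j$ a switching probability in $(0,1/2)$ so small that, with probability at least $1-1/j$, it is constant from time $1$ to the last $n$ with $N(n)\le M_j$. Put

$$Y_i=Z_i=\sum_j\sigma_i^j\,\psi_j(U_i).$$

The terms are orthogonal, so $EZ_0^2\le\|\psi\|_2^2/|D|$. Also $E\{Z_0\mid U_0\}=0$. The data are ergodic, being a factor of a product of mixing processes.

For almost every $u\in G$ and all large $j$, there is $n=n_j$ with $N(n)\in(M_{j-1},M_j]$ and $|S_{N(n)}\psi_j(u)|>b$. Let $X_j$ be the contribution of the $j$-th term of the noise to $\hat g(u)$ at this $n$. When $\sigma^j$ is constant, $X_j$ equals, up to sign,

$$\frac1n\sum_{i=1}^n\psi_j(U_i)R_{N(n)}(u,U_i).$$

This average has mean $S_{N(n)}\psi_j(u)/|D|$ and variance $O(\Gamma^2(N(n))/n)$. So, with $b'=b/(2|D|)$, we have $P\{|X_j|>b'\}\to1$.

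Replacing $\sigma^j$ by $-\sigma^j$ preserves the joint law, reverses $X_j$, and leaves $\hat g(u)-X_j$ unchanged. Hence $P\{|\hat g(u)|>b'\}\ge\frac12P\{|X_j|>b'\}$. The same variance bound shows that $\hat f(u)\to1/|D|$ in probability almost everywhere. Therefore $\hat m(u)$ does not tend to $0$ in probability. □

### 7.5. Proof of Theorems 4 and 5

By (3.2) and Minkowski's inequality, the series (3.1) converges absolutely almost surely, and $E|Y_0|^p<\infty$. The process $\{(U_i,Y_{i+d})\}$ is a factor of $\{(U_i,Z_i)\}$, so it is stationary and ergodic. Its input satisfies (A), and its regression is (4.1). Theorems 1 and 2 apply. □

## 8. REFERENCES

1. Bu Y., Zou S., Veeravalli V. V.: Tightening mutual information-based bounds on generalization error, IEEE J. Sel. Areas Inform. Theory, vol. 1, 2020, pp. 121-130
2. Burkholder D. L.: Martingale transforms, Ann. Math. Statist., vol. 37, 1966, pp. 1494-1504
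3. Carleson L.: On convergence and growth of partial sums of Fourier series, Acta Math., vol. 116, 1966, pp. 135-157
4. Cohen A., Davenport M. A., Leviatan D.: On the stability and accuracy of least squares approximations, Found. Comput. Math., vol. 13, 2013, pp. 819-834
5. Greblicki W.: Nonparametric orthogonal series identification of Hammerstein systems, Int. J. Systems Sci., vol. 20, 1989, pp. 2355-2367
6. Greblicki W., Hasiewicz Z.: Non-linear system identification under small *a priori* knowledge, Proc. 5th Int. Symp. on Methods and Models in Automation and Robotics, Międzyzdroje, 1998
7. Greblicki W., Pawlak M.: Fourier and Hermite series estimates of regression functions, Ann. Inst. Statist. Math., vol. 37, 1985, pp. 443-454
8. Greblicki W., Pawlak M.: Identification of discrete Hammerstein systems using kernel regression estimates, IEEE Trans. Autom. Control, vol. 31, 1986, pp. 74-77
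9. Greblicki W., Pawlak M.: Nonparametric system identification, Cambridge University Press, 2008
10. Green B., Tao T.: The primes contain arbitrarily long arithmetic progressions, Ann. of Math., vol. 167, 2008, pp. 481-547
11. Györfi L., Masry E.: The $L_1$ and $L_2$ strong consistency of recursive kernel density estimation from dependent samples, IEEE Trans. Inform. Theory, vol. 36, 1990, pp. 531-539
12. Hanneke S.: Universally consistent online learning with arbitrarily dependent responses, arXiv:2203.06046, 2022
13. Hunt R. A.: On the convergence of Fourier series, in: Orthogonal expansions and their continuous analogues, Southern Illinois University Press, 1968, pp. 235-255
14. Krzyżak A.: On estimation of a class of nonlinear systems by the kernel regression estimate, IEEE Trans. Inform. Theory, vol. 36, 1990, pp. 141-152
15. Laïb N., Louani D.: Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, J. Multivariate Anal., vol. 101, 2010, pp. 2266-2281
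16. Maker P. T.: The ergodic theorem for a sequence of functions, Duke Math. J., vol. 6, 1940, pp. 27-30
17. Morvai G., Kulkarni S. R., Nobel A. B.: Regression estimation from an individual stable sequence, Statistics, vol. 33, 1999, pp. 99-118
18. Muckenhoupt B.: Equiconvergence and almost everywhere convergence of Hermite and Laguerre series, SIAM J. Math. Anal., vol. 1, 1970, pp. 295-321
19. Nikishin E. M.: Resonance theorems and superlinear operators, Russian Math. Surveys, vol. 25, no. 6, 1970, pp. 125-187
20. Nobel A. B.: Limits to classification and regression estimation from ergodic processes, Ann. Statist., vol. 27, 1999, pp. 262-273
21. Pollard H.: The convergence almost everywhere of Legendre series, Proc. Amer. Math. Soc., vol. 35, 1972, pp. 442-444
22. Stein E. M.: Topics in harmonic analysis related to the Littlewood–Paley theory, Princeton University Press, 1970
23. Tropp J. A.: Freedman's inequality for matrix martingales, Electron. Commun. Probab., vol. 16, 2011, pp. 262-270
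24. Yakowitz S., Györfi L., Kieffer J., Morvai G.: Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences, J. Multivariate Anal., vol. 71, 1999, pp. 24-41
25. Zygmund A.: Trigonometric series, 2nd ed., Cambridge University Press, 1959
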